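# Probability Matching for Offline Imitation Learning: Optimal Rates without a Model of the Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline imitation learning usually assume that the expert belongs to a small policy class. An alternative is to allow any expert and assume that the action-value functions of the environment belong to a small class. The known sample complexities under this assumption are of order $\varepsilon^{-2}$ for linear classes and $\varepsilon^{-4}$ for general ones. We determine the optimal rates. With $n$ samples, effective horizon $H$ and normalized returns, the minimax expected imitation gap is $\tilde\Theta(Hd/n)$ for $d$-dimensional linear classes, however stochastic or suboptimal the expert is. For general classes of size $M$ and a $\Delta$-suboptimal expert, we obtain $\tilde O(\kappa+\sqrt{\Delta\kappa})$ with $\kappa=H\log M/n$, and a matching lower bound when $M\ge16n^2$. The learner needs no rewards, transition model or interaction. The main tool is a prior-free form of probability matching, which controls errors on the expert's actions by the variance of the learner's own actions.

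## 1 Introduction

Imitation learning trains a policy from demonstrations and is widely used when rewards are hard to specify. In the offline setting, the demonstrations are all that the learner has. Behavior cloning is well understood there when the expert lies in a known policy class (Foster et al., 2024). However, a human demonstrator can be much harder to describe than the task being demonstrated.

Moulin et al. (2025) therefore place the assumption on the environment: every policy's action-value function lies in a known class. Their algorithm competes with any expert using $O(\varepsilon^{-2})$ samples for linear classes and $O(\varepsilon^{-4})$ for general ones. In tabular problems, by contrast, $\tilde O(\varepsilon^{-1})$ demonstrations suffice in expectation, even for stochastic experts (Rajaraman et al., 2020). That argument reuses the expert's actions at repeated states, which is impossible when states never repeat. The difference raises a question:

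> *What is the optimal rate of offline imitation when only the value functions are modeled, and can it be as fast as in the tabular case?*

Our starting point is an observation of Hu et al. (2024) about offline-to-online reinforcement learning (RL). A probability-matching agent obeys two regret bounds, one in terms of uncertainty at its own action and one in terms of uncertainty at the optimal action, because the two actions have the same conditional law. Offline imitation needs a similar exchange. The data contain only the expert's actions, while the learner's Bellman equation involves only its own. We show that the exchange can be enforced without a prior.

This leads to a two-phase algorithm. The first phase learns a policy whose variance accounts for its disagreement with the expert. The second phase tilts that policy slightly to remove its bias.

We make three contributions:

1. For general classes, we prove a rate that interpolates between $1/n$ for optimal experts and $1/\sqrt n$ for arbitrary ones.
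2. For linear classes, and for other symmetric convex classes, we prove a $1/n$ rate in expectation for every expert.
3. We prove matching lower bounds, which also show that convexity cannot be dropped.

### 1.1 Related Works

**Offline Imitation Learning.** Rajaraman et al. (2020) show that the expected unnormalized gap is $\tilde\Theta(SH^2/n)$ in episodic problems with $S$ states and $n$ trajectories. Foster et al. (2024) analyze log-loss behavior cloning for realizable policy classes. We allow large state spaces and assume nothing about the expert.

**Value-Based Imitation.** Syed and Schapire (2007) apply multiplicative weights to a reward class. Joshi et al. (2026) obtain the rate $\log M/n+\sqrt{\Delta\log M/n}$ for contextual bandits with $M$ candidate rewards. Theorem 3.2 extends that rate to unknown stochastic dynamics, in the setting of Moulin et al. (2025). Viano et al. (2026) study the role of on-policy interaction in value-based imitation. Fast rates have also been studied for inverse RL (Schlaginhaufen and Kamgarpour, 2026) and regularized adversarial imitation (Zhou et al., 2026).

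**Probability Matching and Calibration.** The equality in law between sampled and optimal actions underlies the analysis of Thompson sampling (Russo and Van Roy, 2014), and Hu et al. (2024) use it in both directions. Our first phase is an instance of defensive forecasting (Vovk et al., 2005), with the Prod update (Cesa-Bianchi et al., 2007) and tests related to moment multicalibration (Jung et al., 2021). The second phase follows the idea of targeted maximum likelihood (van der Laan and Rubin, 2006). The analysis draws on total-variance arguments (Azar et al., 2013) and the Bellman function method of harmonic analysis.

## 2 Preliminaries

### 2.1 Offline Imitation Learning

Consider a discounted Markov decision process (MDP) with finite state and action spaces, whose sizes never enter our statistical bounds. The initial distribution is $\rho$, rewards $r$ lie in $[0,1]$, and the discount factor is $\gamma$. Put $H=1/(1-\gamma)$.

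We absorb $\gamma$ into the transition kernel, so $P$ is substochastic with row sums $\gamma$. We write $f(s,\pi)=\mathbb E_{b\sim\pi(\cdot|s)}f(s,b)$. Values are normalized to lie in $[0,1]$:
$$Q^\pi=r/H+PV^\pi,\qquad V^\pi(s)=Q^\pi(s,\pi),\qquad J(\pi)=\mathbb E_\rho V^\pi. \tag{1}$$

The expert is any policy, possibly randomized and history-dependent. Let $\mu$ be its normalized discounted state-action occupancy and $\nu$ the state marginal. For every function $g$ on states,
$$\mathbb E_\mu Pg=\mathbb E_\nu g-\mathbb E_\rho g/H. \tag{2}$$
The expert's value is $J_E=\mathbb E_\mu r$, and its suboptimality is $\Delta=\max_\pi J(\pi)-J_E$.

The learner receives $n=2m$ independent pairs $(s_i,a_i)\sim\mu$ and outputs a stationary policy. It does not know $P$, $r$, $\rho$ or $\Delta$. Equations (1) and (2) give the performance difference identity
$$\mathrm{Gap}(\pi):=J_E-J(\pi)=H\,\mathbb E_\mu[Q^\pi(s,a)-Q^\pi(s,\pi)]. \tag{3}$$
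The symbol $\lesssim$ hides absolute constants only.

### 2.2 Function Approximation

**Assumption 2.1** ($Q^\pi$-realizability). The learner knows a class $\mathcal Q$ of $[-1,1]$-valued functions that contains $Q^\pi$ for every stationary policy $\pi$.

Let $\mathcal N$ be the size of a smallest $1/n$-net of $\mathcal Q$ in the supremum norm.

In the *linear* case, every $Q^\pi$ lies in the span of $d$ known features. This includes linear MDPs. We then take $\mathcal Q$ to be the supremum-norm unit ball of the span. It is closed, convex and symmetric, and the volumetric bound gives $\mathcal N\le(3n)^d$.

### 2.3 Probability Matching

For a policy $p$, define
$$\begin{aligned}
\mathsf B_p(f)&=\mathbb E_\mu[f(s,a)-f(s,p)],\\
\mathsf M_p(f)&=\mathbb E_\mu\mathbb E_{b\sim p(\cdot|s)}(f(s,a)-f(s,b))^2,\\
\mathsf C_p(f,f')&=\mathbb E_\nu\,\mathrm{Cov}_{p(\cdot|s)}(f,f'),\qquad \mathsf S_p(f)=\mathsf C_p(f,f).
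\end{aligned}$$
The bias $\mathsf B$ and the mismatch $\mathsf M$ involve the expert's action. The spread $\mathsf S$ involves only the learner's. We drop the subscript when $p$ is clear.

If the expert were drawn from a prior and $p$ were the posterior predictive policy, then $a$ and $b$ would be independent and identically distributed given $s$ and the data. On average we would have $\mathsf B=0$ and $\mathsf M=2\mathsf S$. We need only a relaxation of these identities.

**Definition 2.2.** A policy $p$ is *$\alpha$-matched* on a class $\mathcal F$ if
$$\mathsf B_p(f)+\tfrac12\mathsf M_p(f)\le2\mathsf S_p(f)+\alpha\qquad\text{for all }f\in\mathcal F. \tag{4}$$

Our class $\mathcal F$ of *tests* consists of the $[-1,1]$-valued functions
$$\lambda Q,\qquad \lambda u^2,\qquad \lambda u^2\,\frac{6+(1-Q)^2}{10},$$
where $\lambda\in[-1,1]$, $Q,Q'\in\mathcal Q$ and $u=(Q'-Q)/2$.

Apply (4) to $\pm f$, and then to $\pm\lambda f$ with $\lambda=\min\{1,\sqrt{\alpha/\mathsf S(f)}\}$. For every test $f$, this gives
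$$\mathsf M(f)\lesssim\mathsf S(f)+\alpha,\qquad |\mathsf B(f)|\lesssim\sqrt{\alpha\,\mathsf S(f)}+\alpha. \tag{5}$$
The same bounds hold for absolute-constant multiples of tests.

## 3 Theoretical Analysis

Matching means to accuracy $n^{-1/2}$ bounds the gap in (3) by order $Hn^{-1/2}$. The obstacle to doing better is that (3) involves the learner's own value function. Even an optimal expert need not be greedy for that function. It also depends on the data, so unbiased estimates for fixed functions do not suffice. Sections 3.1 and 3.2 address these two difficulties in turn.

### 3.1 Analysis for General Classes

**Theorem 3.1.** For any $\delta\in(0,1)$, with probability at least $1-\delta$, the output $p$ of Algorithm 1 is $\alpha$-matched on $\mathcal F$, where $\alpha=c\log(n\mathcal N/\delta)/n$ and $c$ is an absolute constant.

*Proof.* See Appendix B.1.

**Theorem 3.2.** Under Assumption 2.1, every policy $p$ that is $\alpha$-matched on $\mathcal F$ satisfies
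$$|\mathrm{Gap}(p)|\lesssim\sqrt{H\Delta\alpha}+H\alpha. \tag{6}$$

*Proof.* See Appendix B.2.

The squared tests are the key to this bound. They allow a total-variance argument for the learner's policy to run under the expert's occupancy, although the two policies may visit different states.

### 3.2 Specification in Linear Classes

**Theorem 3.3.** Suppose Assumption 2.1 holds and $\mathcal Q$ is closed, convex and symmetric. For every expert, the output $\hat\pi$ of Algorithm 2 satisfies
$$\big|\mathbb E\,\mathrm{Gap}(\hat\pi)\big|\lesssim\frac{H\log(n\mathcal N)}{n}. \tag{7}$$
Moreover, with probability at least $1-\delta$,
$$|\mathrm{Gap}(\hat\pi)|\lesssim\sqrt{\frac{H\Delta\log(2/\delta)}{n}}+\frac{H\log(n\mathcal N/\delta)}{n}. \tag{8}$$
In the linear case, the right side of (7) is $O(Hd\log(n)/n)$.

*Proof.* See Appendix B.3.

For suboptimal experts, the $1/n$ rate is a statement in expectation, as in the tabular result of Rajaraman et al. (2020). Even in (8), however, the dimension appears only in the $1/n$ term.

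The next two propositions hold for every learner and every $\gamma\ge1/2$.

**Proposition 3.4.** For every $k\ge1$, there is a class of $2^k$ functions, contained in a $(k+1)$-dimensional linear space, with the following property. On some realizable MDP with a deterministic optimal expert, the learner's expected gap is at least $\frac18\min\{1,Hk/(2n)\}$.

*Proof.* See Appendix B.4.

**Proposition 3.5.** Let $M\ge16n^2$ and $\kappa=H\log M/n\le\Delta_0\le1$. There is a class of $M$ functions with the following property. On some realizable MDP with $\Delta\le\Delta_0$, the learner's expected gap is at least $\sqrt{\Delta_0\kappa}/12$.

*Proof.* See Appendix B.5.

Thus (7) is optimal for linear classes with $d\ge2$, up to a factor $\log n$. Over classes of size at most $M$, with $M\ge16n^2$, and experts with $\Delta\le\Delta_0$, the minimax expected gap is
$$\Theta\big(\min\{1,\ \kappa+\sqrt{\Delta_0\kappa}\}\big).$$
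Here the upper bound follows from Theorems 3.1 and 3.2 with $\delta=1/n$. In particular, (7) fails without convexity.

| Class | Expert | Moulin et al. (2025) | This paper |
|---|---|---|---|
| Linear | arbitrary | $\varepsilon^{-2}$ | $Hd/\varepsilon$ |
| General | optimal | $\varepsilon^{-4}$ | $H\log\mathcal N/\varepsilon$ |
| General | arbitrary | $\varepsilon^{-4}$ | $H\log\mathcal N/\varepsilon^2$ |

*Table 1: Samples sufficient for expected gap $\varepsilon$, up to logarithmic factors. For the earlier bounds, only the dependence on $\varepsilon$ is shown.*

Appendix A gives an episodic version and a version based on convex programming.

## 4 Method

**Matching Phase.** Let $\mathcal F_0$ consist of the tests with $Q,Q'$ in the $1/n$-net of $\mathcal Q$ and $\lambda$ a multiple of $1/n$. It is a $4/n$-net of $\mathcal F$ of size at most $3(2n+1)\mathcal N^2$. For an action distribution $q$, define
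$$T_f(s,a,q)=e+e^2-v,\qquad e=f(s,a)-f(s,q),\quad v=\mathrm{Var}_{b\sim q}f(s,b).$$
This quantity has mean zero when $a\sim q$, so a large running total is evidence against probability matching. The learner chooses $q$ so that no expert action can increase the total weight of this evidence.

**Algorithm 1: Matching Phase**

1. Set $\eta=1/72$ and $w_1(f)=1$ for all $f\in\mathcal F_0$.
2. For $t=1,\dots,m$, define at every state, with a fixed tie-breaking rule,
$$p_t(\cdot|s)\in\arg\max_q\sum_{f\in\mathcal F_0}w_t(f)\big[f(s,q)+\mathrm{Var}_{b\sim q}f(s,b)\big], \tag{9}$$
and update $w_{t+1}(f)=w_t(f)\big(1+\eta T_f(s_t,a_t,p_t(\cdot|s_t))\big)$.
3. Return the stationary policy $p=\frac1m\sum_t p_t$.

Problem (9) maximizes a concave quadratic. It is solved only at states where the policy is queried.

**Tilting Phase.** Let $\hat{\mathsf B}$ and $\hat{\mathsf C}$ be the empirical versions of $\mathsf B_p$ and $\mathsf C_p$ on the last $m$ samples.

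**Algorithm 2: Tilting Phase**

1. Obtain $p$ from Algorithm 1.
2. Compute $\hat f\in\arg\max_{f\in\frac12\mathcal Q}\ \hat{\mathsf B}(f)-\frac12\hat{\mathsf C}(f,f)$.
3. Return $\hat\pi(a|s)=p(a|s)\big(1+\hat f(s,a)-\hat f(s,p)\big)$.

Since $|\hat f|\le1/2$, the output is a policy. For every function $f$, it satisfies
$$f(s,\hat\pi)=f(s,p)+\mathrm{Cov}_{p(\cdot|s)}(f,\hat f). \tag{10}$$

## 5 Conclusion

Offline imitation in linearly $Q^\pi$-realizable MDPs admits the same $1/n$ expected rate as tabular imitation, with no model of the expert. For general classes, the expert's suboptimality determines the rate. Both results use probability matching to replace errors on the expert's actions by the learner's own variance.

Three questions remain. The linear upper and lower bounds differ by $\log n$. The algorithm with optimal dependence on $d$ enumerates a net, while the variant in Proposition A.2 pays a larger power of $d$. Finally, our discounted lower bounds concern independent pairs, and whole discounted trajectories may permit a better dependence on $H$.

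## A Additional Propositions

**Proposition A.1** (Episodic MDPs). Consider an episodic MDP with horizon $H$, values divided by $H$, and $n$ independent expert trajectories. Suppose that $Q_h^\pi\in\mathcal Q_h$ for every Markov policy and every step, and that each $\mathcal Q_h$ has a $1/n$-net of size at most $\mathcal N$. Run the algorithms separately at each step.

Then (6) holds with probability $1-\delta$ for $\alpha=c\log(nH\mathcal N/\delta)/n$. If each $\mathcal Q_h$ is closed, convex and symmetric, then (7) holds with $H\mathcal N$ in place of $\mathcal N$. For linear classes with $d\ge3$ and $H\ge2$, the minimax expected *unnormalized* gap is $\tilde\Theta(\min\{H,dH^2/n\})$.

**Proposition A.2** (Convex programming). In the discounted setting, suppose $Q^\pi=\langle w^\pi,\phi\rangle$ with $\|\phi\|_2\le1$ and $\|w^\pi\|_2\le R$, where $R\ge1$. There is a learner with
$$|\mathbb E\,\mathrm{Gap}(\hat\pi)|\lesssim RHd^8\log(n)/n.$$
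Training it, or evaluating it at a state, requires polynomially many convex programs of size polynomial in $n$, $d$ and the number of actions.

The proofs are in Appendices B.6 and B.7.

## B Missing Proofs

We repeatedly use the fact that $x\lesssim y+\sqrt{xy}$ implies $x\lesssim y$ for $x,y\ge0$.

### B.1 Proof of Theorem 3.1

The derivative of $f(s,q)+\mathrm{Var}_qf(s,\cdot)$ along the segment from $q$ to the point mass at $a$ is $T_f(s,a,q)$. Optimality in (9) therefore gives
$$\sum_fw_t(f)\,T_f(s,a,p_t(\cdot|s))\le0\qquad\text{for all }s,a.$$
Since $T_f\ge-5/4$, all weights are positive. Their sum never increases, so
$$\log w_{m+1}(f)\le\log|\mathcal F_0|\qquad\text{for all }f\in\mathcal F_0. \tag{11}$$

Fix $f$ and write $T=e+e^2-v$ for the value in round $t$. Since $|e|\le2$ and $v\le1$, we have $T^2\le18e^2+2v$. Hence
$$T-2\eta T^2\ge e+\tfrac12(e^2+v)-2v.$$
Given the past, the right side has expectation
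$$G_t=\mathsf B_{p_t}(f)+\tfrac12\mathsf M_{p_t}(f)-2\mathsf S_{p_t}(f).$$
Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we obtain
$$\mathbb E\big[(1+\eta T)^{-1}\mid\text{past}\big]\le\exp(-\eta G_t).$$
Thus $\exp(\eta\sum_tG_t)/w_{m+1}(f)$ has expectation at most one. Markov's inequality, a union bound and (11) show that, with probability $1-\delta$,
$$\frac1m\sum_tG_t\le\frac{2\log(|\mathcal F_0|/\delta)}{\eta m}\qquad\text{for all }f\in\mathcal F_0.$$

Both $\mathsf B_p$ and $\mathsf M_p$ are affine in $p$, and $\mathsf S_p$ is concave in $p$. The left side is therefore at least $\mathsf B_p(f)+\frac12\mathsf M_p(f)-2\mathsf S_p(f)$ for the averaged policy. This expression is $14$-Lipschitz in $f$ in the supremum norm, so passing from $\mathcal F_0$ to $\mathcal F$ costs at most $56/n$. ∎

### B.2 Proof of Theorem 3.2

By (3), $\mathrm{Gap}(p)=H\mathsf B(Q^p)$. In view of (5), it suffices to prove
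$$\mathsf S(Q^p)\lesssim\Delta/H+\alpha. \tag{12}$$
Let $Q^*$ and $V^*$ be the optimal value functions, and put $U=Q^*-Q^p$. We bound $\mathsf S(Q^*)$ and $\mathsf S(U)$ separately.

Let $g(s,a)=V^*(s)-Q^*(s,a)\in[0,1]$ and $\bar g=\mathbb E_\nu g(s,p)$. Equation (3) for an optimal policy gives $\mathbb E_\mu g=\Delta/H$. Hence $\mathsf B(Q^*)=\bar g-\Delta/H$. Since $g^2\le g$, we also have $\mathsf S(Q^*)\le\bar g$. By (5),
$$\bar g\lesssim\Delta/H+\sqrt{\alpha\bar g}+\alpha,\qquad\text{so}\qquad \mathsf S(Q^*)\le\bar g\lesssim\Delta/H+\alpha.$$

Next let $D=V^*-V^p\in[0,1]$. Then $U=PD$ and $D(s)=U(s,p)+g(s,p)$. Jensen's inequality and (2) give
$$\mathbb E_\mu U^2\le\mathbb E_\mu P(D^2)\le\mathbb E_\nu D^2\le\mathbb E_\nu[U(s,p)^2]+2\bar g.$$
Consequently,
$$\mathsf S(U)=\mathbb E_\mu U^2-\mathsf B(U^2)-\mathbb E_\nu[U(s,p)^2]\le2\bar g+|\mathsf B(U^2)|.$$
The function $U^2/4$ is a test, and $\mathsf S(U^2)\le4\mathsf S(U)$ because $|U|\le1$. So (5) gives $\mathsf S(U)\lesssim\bar g+\sqrt{\alpha\mathsf S(U)}+\alpha$, and hence $\mathsf S(U)\lesssim\bar g+\alpha$.

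Finally, $\mathsf S(Q^p)\le2\mathsf S(Q^*)+2\mathsf S(U)$, which proves (12). ∎

### B.3 Proof of Theorem 3.3

Work on the events of Theorem 3.1 and Lemma C.1, each with failure probability $\delta/3$. Write $\hat Q=Q^{\hat\pi}$ and $U=\hat Q-Q^p$.

**The tilt is small.** First-order optimality of $\hat f$ gives
$$\hat{\mathsf B}(f)-\hat{\mathsf C}(\hat f,f)\le\hat{\mathsf B}(\hat f)-\hat{\mathsf C}(\hat f,\hat f)\qquad\text{for all }f\in\tfrac12\mathcal Q. \tag{13}$$
Taking $f=0$ yields $0\le\hat{\mathsf C}(\hat f,\hat f)\le\hat{\mathsf B}(\hat f)$. Since $\hat f\in\mathcal Q$, Lemma C.1 and (5) give
$$\hat{\mathsf B}(\hat f)+|\hat{\mathsf C}(\hat f,\hat f)-\mathsf S(\hat f)|\lesssim\sqrt{\alpha\mathsf S(\hat f)}+\alpha.$$
The left side is at least $\mathsf S(\hat f)$. Therefore
$$\mathsf S(\hat f)\lesssim\alpha,\qquad\hat{\mathsf B}(\hat f)\lesssim\alpha. \tag{14}$$

**Expansion of the gap.** By (3) and (10), $\mathrm{Gap}(\hat\pi)/H=\mathsf B(\hat Q)-\mathsf C(\hat f,\hat Q)$. Put $\xi=(\mathsf B-\hat{\mathsf B})(Q^p)$. Then
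$$\frac{\mathrm{Gap}(\hat\pi)}H-\xi=\big[\hat{\mathsf B}(\hat Q)-\hat{\mathsf C}(\hat f,\hat Q)\big]+(\hat{\mathsf C}-\mathsf C)(\hat f,\hat Q)+(\mathsf B-\hat{\mathsf B})(U).$$
Each term on the right is $O(\alpha)$ in absolute value:

- For the first, apply (13) to $f=\pm\hat Q/2$ and use (14).
- For the second, use Lemma C.1 and (14).
- For the third, Lemma C.2 and (14) give $\mathsf S(U)\lesssim\alpha$. Convexity and symmetry give $U/2\in\mathcal Q$. So (5) yields $\mathsf M(U)\lesssim\alpha$, and Lemma C.1 applies.

We conclude that, with probability at least $1-2\delta/3$,
$$|\mathrm{Gap}(\hat\pi)-H\xi|\lesssim H\alpha. \tag{15}$$

**Expectation and deviations.** The function $Q^p$ depends only on the first half of the data, so $\mathbb E\xi=0$. The left side of (15) is always at most $3H$. Taking $\delta=1/n$ proves (7).

Given the first half, Bernstein's inequality for the single function $Q^p$ shows that, with probability $1-\delta/3$,
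$$|\xi|\lesssim\sqrt{\mathsf M(Q^p)\log(2/\delta)/n}+\log(2/\delta)/n.$$
By (5) and (12), $\mathsf M(Q^p)\lesssim\Delta/H+\alpha$. Substituting into (15) proves (8). ∎

### B.4 Proof of Proposition 3.4

We use a missing-mass construction in the style of Rajaraman et al. (2020). There are actions $\pm1$, contexts $x=1,\dots,k$, and absorbing states $\top$ and $\bot$. The reward is one at $\top$ and zero elsewhere. Each context has initial probability $q=\min\{1/k,H/(2n)\}$, and the remaining initial mass is at $\bot$.

For $y\in\{\pm1\}^k$, action $y_x$ leads from $x$ to $\top$, and the other action leads to $\bot$. The expert plays $y_x$ at $x$ and a fixed action elsewhere. For every policy,
$$Q^\pi(x,a)=\gamma(1+ay_x)/2,\qquad Q^\pi(\top,a)=1,\qquad Q^\pi(\bot,a)=0.$$
These $2^k$ functions lie in a space of dimension $k+1$.

Draw $y$ uniformly. The marginal $\nu$ does not depend on $y$ and gives mass $q/H$ to each context. A given context is thus absent from the data with probability at least $1/2$. In that case the learner errs there with probability $1/2$. The expected gap is at least $\gamma kq/4\ge kq/8$. ∎

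### B.5 Proof of Proposition 3.5

Use the same structure with contexts $x\in\{\pm1\}^M$, which share initial mass $\Delta_0$ uniformly. In instance $j\in\{1,\dots,M\}$, action $x_j$ leads to $\top$. The expert plays it with probability $(1+\tau)/2$, where $\tau^2=\kappa/(2\Delta_0)\le1/2$. The class has $M$ functions, and $\Delta\le\Delta_0$.

Let $\bar a(x)\in[-1,1]$ be the mean action of the learned policy, and let $b_j=\mathbb E_x[x_j\bar a(x)]$ for uniform $x$. The gap in instance $j$ is $\gamma\Delta_0(\tau-b_j)/2$. Bessel's inequality gives $\sum_jb_j^2\le1$.

The marginal $\nu$ does not depend on $j$. Let $\mathbb E_0$ refer to data with this state marginal and uniform actions at contexts. The likelihood ratio $\Lambda_j$ of instance $j$ has one factor $1+\tau ax_j$ for each sample at a context. Hence
$$\mathbb E_0\Lambda_j^2=(1+\tau^2\Delta_0/H)^n\le\sqrt M.$$
By Cauchy–Schwarz,
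$$\frac1M\sum_j\mathbb E_jb_j=\frac1M\mathbb E_0\sum_j\Lambda_jb_j\le M^{-1/4}\le\frac1{2\sqrt n}\le\frac\tau2.$$
The last step uses $H\ge2$ and $\Delta_0\le1$. Some instance therefore has expected gap at least $\Delta_0\tau/8\ge\sqrt{\Delta_0\kappa}/12$. ∎

### B.6 Proof of Proposition A.1

Include the step in the state. Let $P$ be the transition kernel, set to zero at step $H$, and let $\mu$ be the average of the expert's $H$ state-action marginals. Then (1)–(3) hold. All population and empirical functionals are averages of their stepwise versions.

At each step the samples are independent across trajectories. A union bound therefore gives (5) and, in the convex case, Lemma C.1 at all steps simultaneously. Inequality (13) also holds at each step. By concavity of the square root, these inequalities survive averaging over steps, for functions whose restrictions lie in the respective stepwise classes.

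Appendix B.2, the derivation of (15), and Lemma C.2 use only these inequalities, (1)–(3), (10), and the substochasticity of $P$. The term $\xi$ still has mean zero. This proves the upper bounds.

For the lower bound, put $k=d-2$ and add a waiting state, at which actions have no effect, to the construction of Appendix B.4. At each step $h\le\lfloor H/2\rfloor$, each of $k$ contexts is entered with unconditional probability $q=\min\{1/(kH),1/(2n)\}$. The correct actions are independent and uniform across contexts and steps.

Each $Q_h^\pi$ lies in a fixed space of dimension $k+2$. Each context is unseen at its step with probability at least $1/2$, and an error costs at least $H/2$ units of reward. The expected unnormalized gap is at least $Hkq\lfloor H/2\rfloor/8\gtrsim\min\{H,dH^2/n\}$. ∎

### B.7 Proof of Proposition A.2

Dividing the rewards by $R$ leaves the data unchanged and divides the gap by $R$. We may therefore take $\mathcal Q=\{\langle w,\phi\rangle:\|w\|_2\le1\}$. Then $\mathcal N\le(3n)^d$, and Algorithm 2 solves a convex program over a ball.

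Let $\psi=(\phi,\phi^{\otimes2},\phi^{\otimes3},\phi^{\otimes4})$, so $\|\psi\|_2\le2$. Every test has the form $\langle\theta,\psi\rangle$ with $\|\theta\|_2\le1$. Define
$$\Theta=\{(\theta,W):\|\theta\|_2\le1,\ W\succeq0,\ \operatorname{tr}W\le1\}.$$
For $(\theta,W)\in\Theta$, let
$$T_{\theta,W}(s,a,q)=\langle\theta,x\rangle+\langle W,xx^\top-\Sigma\rangle,$$
where $x=\psi(s,a)-\psi(s,q)$ and $\Sigma=\mathrm{Cov}_q\psi(s,\cdot)$. For a test $f=\langle\theta,\psi\rangle$, we have $T_f=T_{\theta,\theta\theta^\top}$.

We use the Online Newton Step of Hazan et al. (2007). On a convex set in $\mathbb R^k$ of diameter $O(1)$, with $1$-exp-concave losses whose gradients have norm $O(1)$, its regret over $m$ rounds is $O(k\log(2m))$. It uses one convex projection per round.

Run it on $\Theta$ with losses $-\log(1+\eta T_{\theta,W}(s_t,a_t,p_t(\cdot|s_t)))$. Since $|T_{\theta,W}|\le20$, its hypotheses hold with $k=O(d^8)$. Given the iterate $(\theta_t,W_t)$, let $p_t(\cdot|s)$ maximize the concave function
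$$q\mapsto\langle\theta_t,\psi(s,q)\rangle+\langle W_t,\mathrm{Cov}_q\psi(s,\cdot)\rangle.$$

As in Appendix B.1, $T_{\theta_t,W_t}\le0$ for every action, so the algorithm's own loss is nonnegative. The regret bound then gives (11) with right side $O(d^8\log n)$. The weights $w_t(f)$ are now needed only in the analysis. The rest of Appendices B.1 and B.3 applies with $\alpha=O((d^8\log n+\log(1/\delta))/n)$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Concentration). Let $\alpha\ge\log(n\mathcal N/\delta)/n$. Given the first half of the data, with probability at least $1-\delta$, all $f,f'\in\mathcal Q$ satisfy
$$|(\hat{\mathsf B}-\mathsf B)(f)|\lesssim\sqrt{\alpha\mathsf M(f)}+\alpha,\qquad|(\hat{\mathsf C}-\mathsf C)(f,f')|\lesssim\sqrt{\alpha\mathsf S(f)}+\alpha.$$

*Proof.* The summands of $\hat{\mathsf B}(f)$ are bounded by $2$ and have second moment at most $\mathsf M(f)$. The summands of $\hat{\mathsf C}(f,f')$ are bounded by $1$ and, by Cauchy–Schwarz, have second moment at most $\mathsf S(f)$. Apply Bernstein's inequality to all elements and all pairs in the net. Each functional is $O(1)$-Lipschitz in the supremum norm, so passing to $\mathcal Q$ changes each bound by $O(\alpha)$. ∎

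**Lemma C.2** (Horizon-free stability). Suppose Assumption 2.1 holds and $p$ satisfies (5) for every test. Let $|f|\le1/2$ and $\pi(a|s)=p(a|s)(1+f(s,a)-f(s,p))$. Then
$$\mathsf S_p(Q^\pi-Q^p)\lesssim\mathsf S_p(f)+\alpha.$$

*Proof.* Put $U=Q^\pi-Q^p$, $D=V^\pi-V^p$ and $Z=1-Q^p$. At a given state, write $v(\cdot)$ for variance under $p$, and set
$$\bar u=U(s,p),\qquad z=Z(s,p)=1-V^p(s),\qquad X=v(U)+\bar u^2v(Z).$$
We bound $\mathsf X=\mathbb E_\nu X$, which is at least $\mathsf S(U)$. Let
$$\Psi(x,y)=x^2(6+y^2),\qquad F=\Psi(U,Z).$$
Note that $F/40$ is a test.

**Transitions.** On $\mathbb R\times[0,1]$, the Hessian of $\Psi$ has nonnegative diagonal and determinant $x^2(24-12y^2)\ge0$. So $\Psi$ is convex there, and it is nondecreasing in $y$.

By (1), $U=PD$ and $Z\le1-PV^p$. The pair $(PD,1-PV^p)$ is the average of $(D,z)$ under $P$, with the missing mass placed at $(0,1)$, where $\Psi$ vanishes. Hence $F\le P\Psi(D,z)$, and (2) gives
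$$\mathbb E_\mu F\le\mathbb E_\nu\Psi(D,z). \tag{16}$$

**Actions.** Fix a state and let $k=\mathrm{Cov}_p(U,Z)$. Then
$$F(s,p)-\Psi(\bar u,z)=6v(U)+v(UZ)+2\bar uzk+k^2.$$
The identity $\bar uZ=UZ-(U-\bar u)Z$ gives $v(UZ)\ge\frac12\bar u^2v(Z)-v(U)$. Also, $2|\bar uzk|\le\frac14\bar u^2v(Z)+4v(U)$. Therefore
$$F(s,p)-\Psi(\bar u,z)\ge X/4. \tag{17}$$

**Exchanging the two actions.** We have
$$|F-\Psi(\bar u,z)|\le14|U-\bar u|+2|\bar u||Z-z|,$$
so $v(F)\le200X$. By (5),
$$|\mathsf B(F)|\lesssim\sqrt{\alpha\mathsf X}+\alpha. \tag{18}$$

**The tilt.** As in (10), $D(s)=\bar u+c$, where $c=\mathrm{Cov}_p(Q^\pi,f)$. We have $c^2\le v(f)$. Since $Q^\pi=1-Z+U$ and $|\bar u|\le1$, we also have $|\bar uc|\le\sqrt{2v(f)X}$. Thus
$$\Psi(D,z)-\Psi(\bar u,z)\le7(2|\bar uc|+c^2)\lesssim\sqrt{v(f)X}+v(f). \tag{19}$$

Now $\mathbb E_\nu F(s,p)=\mathbb E_\mu F-\mathsf B(F)$. Combining (16)–(19) with Cauchy–Schwarz gives
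$$\frac{\mathsf X}4\le\mathbb E_\nu[\Psi(D,z)-\Psi(\bar u,z)]+|\mathsf B(F)|\lesssim\sqrt{(\mathsf S(f)+\alpha)\,\mathsf X}+\mathsf S(f)+\alpha.$$
Hence $\mathsf X\lesssim\mathsf S(f)+\alpha$. ∎
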